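# Exact Unlearning in Reinforcement Learning at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much regret a reinforcement learning (RL) algorithm must give up so that any one user can later be erased exactly and cheaply. For tabular Markov decision processes (MDPs) with $S$ states, $A$ actions, horizon $H$ and $T$ episodes, Nguyen-Tang and Arora gave a $\rho$-TV-stable algorithm with regret $\tilde O(H^2\sqrt{SAT}+H^3S^2A+H^{2.5}S^2A/\rho)$. We give a polynomial-time $\rho$-TV-stable algorithm whose regret, for every $T$, is
$$\tilde O\big(\sqrt{H^3SAT}+H^2SA/\rho\big).$$
Its exact unlearning procedure retrains with probability at most $\rho$. We prove that the rate is minimax optimal up to logarithms for bounded $A$, and that the coefficient $H^2SA$ is optimal for every $A$. Our algorithm also remains stable conditionally on the policies played up to the deleted episode. Among algorithms with this property, the rate is optimal up to logarithms in all five parameters.

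## 1 Introduction

Machine unlearning asks a trained system to forget a user on request (Cao and Yang, 2015). Unlearning is *exact* if the state after the request has the law it would have had without that user. Ullah et al. (2021) and Ullah and Arora (2023) tied its cost to total variation (TV) stability: if one user moves the law of the output by at most $\rho$, a coupling can keep the old output except with probability about $\rho$.

**What does stability cost in RL?** Nguyen-Tang and Arora (2026), cited below as NA26, carried this approach to episodic RL. They left open the gap between their stability term $H^{2.5}S^2A/\rho$ and the term $HSA/\rho$ in their lower bound. The table lists the relevant upper bounds, with logarithms omitted.

| Work | Regret | Retraining probability |
|---|---|---|
| NA26 | $H^2\sqrt{SAT}+H^3S^2A+H^{2.5}S^2A/\rho$ | $\rho\sqrt{2\log_2T}$ |
| Qiao and Wang (2023), privacy level $\asymp\rho$ | $\sqrt{H^3SAT}+H^3S^2A/\rho$ | not studied |
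| This paper | $\sqrt{H^3SAT}+H^2SA/\rho$ | $\rho$ |

We obtain three results.

1. We give a stable learning template in which a deletion needs a single Gaussian coupling (Theorem 3.1).
2. We instantiate it to obtain the regret in the table (Theorem 4.1). Relative to NA26, this gains $\sqrt H$ in the leading term and $S\sqrt H$ in the stability term, and removes the burn-in term.
3. We prove lower bounds with the same dependence on $H$ and $S$ (Theorem 4.4). In particular, the smallest $\rho$ compatible with the unconstrained minimax regret is $\tilde\Theta(\sqrt{SAH/T})$.

**Overview of Techniques.** Perturbing transition counts is expensive because there are $S^2AH$ of them and each user changes $H$ of them. We perturb only sums of temporal-difference (TD) errors, one per step, state and action. With values scaled to $[0,1]$, the TD errors of $Q^*$ along an entire episode have $\ell_2$ norm $\tilde O(1)$.

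The learner's own TD errors can be larger. We therefore stop using an episode once they exhaust a fixed budget, and show that the number of such episodes is absorbed by the regret analysis.

TD sums do not suffice for planning. The missing transition information comes from a random $\rho/2$ fraction of the users, who are used without noise. This subsample only estimates the effect of *changes* in the value function. Its error is proportional to a variance that sums to the order of the regret itself, so its cost is additive.

**Related Work.** We use the model of NA26. Subsampling and reflection coupling were used for exact unlearning by Ullah et al. (2021). Private tabular RL was developed by Vietri et al. (2020), Chowdhury and Zhou (2022) and Qiao and Wang (2023), all of whom perturb counts. Our per-user budget resembles the individual privacy filter of Feldman and Zrnic (2021).

The regret analysis borrows several tools from unconstrained RL:

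- the law of total variance (Azar et al., 2017);
- reference value functions (Zhang, Zhou and Ji, 2020);
- monotone optimistic updates (Zhang, Ji and Du, 2021);
- inverse-count bonuses tuned to $T$ (Lee and Oh, 2025);
- the union bound over *profiles* with which Zhang, Chen, Lee and Du (2023) removed the burn-in cost.

Without a stability constraint, Zamir et al. (2026) also remove the logarithms for large $T$.

Our lower bounds are closest to those of Luu (2026) for private bandits. That paper contains the one-user-at-a-time hybrid argument, the differentiation of pull counts, and cube-root rates of the shape seen below. We prove versions for TV stability and MDPs.

## 2 Problem Setup and Preliminaries

**Markov Decision Processes.** Write $x=(h,s,a)$ for a step, state and action, and let $D=SAH$ be the number of such triples. At $x$, the environment returns a reward $r\in[0,1]$ with mean $\bar r(x)$ and a next state $s'\sim P_x$. Given the past, the law of $(r,s')$ depends only on $x$. The value functions $V^\pi_h$, $V_h^*$ and $Q^*$ have their usual meaning.

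**Interaction Protocol.** A user $z_t$ consists of an initial state and a depth-$H$ tree of responses to all action sequences. In episode $t$ the learner draws a deterministic policy $\pi^t$. The *environment oracle* then returns the trajectory of $z_t$ under $\pi^t$. As in NA26, the oracle is a function of the user and the model, and it may be called again during retraining. Users are arbitrary in statements about stability and unlearning.

**Regret Minimization.** For regret, users are drawn independently from the MDP, and
$$R(T)=\sum_{t=1}^T\big(V_1^*(s_1^t)-V_1^{\pi^t}(s_1^t)\big).$$

**Definition 2.1 (Exact unlearning; NA26).** Let $Z'$ be the sequence $Z=z_{1:T}$ with $z_t$ replaced by a dummy user $z'$. An unlearning algorithm $\mathbf U$ is exact for a learner $\mathbf A$ if, for all $Z,t,z'$, the state $\mathbf U(\mathbf A(Z),z_t,z')$ has the law of $\mathbf A(Z')$. The state includes all policies and all meta-data.

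**Definition 2.2 (Stability).** A learner is *$\rho$-TV-stable* if, whenever $Z$ and $Z'$ differ in one position $t$, the two laws of $\pi^{1:T}$ are within $\rho$ in total variation. It is *conditionally $\rho$-TV-stable* if this also holds given every value of $\pi^{1:t}$ of positive probability.

The law of $\pi^{1:t}$ does not depend on $z_t$, so the second property implies the first. The first is the notion of NA26. The second says that the guarantee holds for a user whichever policy she was served.

**Remark 2.3.** The stability we prove extends to all meta-data except the stored noise, from which noiseless sums can be recovered. The noiseless sums in the tree of NA26 require the same exception. Exact unlearning holds with no exception.

## 3 (Un)Learning for Temporal-Difference Sums

In the algorithms and in Appendices B and C, rewards are divided by $H$. Values at step $h$ then lie in $[0,B_h]$, where $B_h=(H-h+1)/H$. Theorems are stated in the original scale. Given $\rho\in(0,1]$ and $\delta\in(0,1)$, put
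$$L=\lceil 8+\ln(DT/\delta)\rceil,\qquad p=\frac\rho2,\qquad \sigma=\frac{3\sqrt L}{p},\qquad J=\lfloor\log_2T\rfloor+1,\qquad m_j=8L\,2^j .$$

### 3.1 TV-stable Learning with Marked Users

The visits to each triple $x$ are divided into consecutive *stages* $b=(x,j)$, $0\le j<J$. In episode $t$ the learner holds an iterate $Q^t$, with $V^t_h(s)=\max_aQ^t(h,s,a)$ and $V^t_{H+1}=0$. Writing $x_h^t=(h,s_h^t,a_h^t)$, its TD errors are
$$d_h^t=r_h^t+V_{h+1}^t(s_{h+1}^t)-Q^t(x_h^t).$$
Step $h$ is *active* if $\sum_{h'<h}(d_{h'}^t)^2<7L$. The active steps form an initial segment of the episode, and activity is decided before the outcome of the step is seen. An episode with an inactive step is *cut*.

For now, `UPDATE` is any deterministic function of the accumulators, records and closing times of the closed stages. Its output must satisfy $0\le Q^t(h,s,a)\le B_h$.

> **Algorithm 1: `Learn`**
>
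> Draw independent marks $\chi_t\sim\mathrm{Bernoulli}(p)$ and noises $\xi_b\sim\mathcal N(0,\sigma^2)$. Set each accumulator to $Y_b=\xi_b$, and open stage $(x,0)$ for every $x$. For $t=1,\dots,T$:
>
> 1. Obtain $Q^t$ from `UPDATE`. Run the greedy policy $\pi^t$ on $z_t$, breaking ties by a fixed rule.
> 2. For each active step $h$, add $d_h^t$ to $Y_b$, where $b$ is the open stage of $x_h^t$. Call this step a *visit* of $b$. If $\chi_t=1$, also append $(r_h^t,s_{h+1}^t,d_h^t)$ to the *records* of $b$.
> 3. Close each open stage $(x,j)$ that has $m_j$ records, and open $(x,j+1)$.

Since $m_{J-1}>T$, the stages never run out. Unmarked visits are not counted. An unmarked user $z$ therefore has only one effect: she adds to the $D$ open accumulators the vector $g_t(z)\in\mathbb R^D$ of her active TD errors. Because $|d_h^t|\le1$, every user satisfies
$$\|g_t(z)\|_2^2\le 7L+1\le 8L. \tag{1}$$

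### 3.2 Unlearning by Maximally Coupling the Open Stages

> **Algorithm 2: `Unlearn`$(t,z_t,z')$**
>
> 1. If $\chi_t=1$, rerun Algorithm 1 on $Z'$ with the stored marks and noises, and stop.
> 2. Otherwise compute $g=g_t(z_t)-g_t(z')$ from the stored $Q^t$. Let $\xi_O\in\mathbb R^D$ collect the noises of the stages open during episode $t$, and let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_D)$.
> 3. With probability $\min\{1,\varphi(\xi_O+g)/\varphi(\xi_O)\}$, replace $\xi_O$ by $\xi_O+g$ and change nothing else.
> 4. With the remaining probability, replace $\xi_O$ by $-\xi_O$ and rerun Algorithm 1 on $Z'$ with the resulting marks and noises.

**Theorem 3.1.** For every `UPDATE` as above:

1. Algorithm 2 is an exact unlearning algorithm for Algorithm 1.
2. Algorithm 1 is conditionally $\rho$-TV-stable, and hence $\rho$-TV-stable.
3. Algorithm 2 retrains with probability at most $\rho$.

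**Proof Sketch.** The vector $g$ is determined before any coordinate of $\xi_O$ affects a policy. One coupling in $\mathbb R^D$ therefore hides the whole episode, at a price proportional to $\|g\|_2$. Appendix B gives the proof.

## 4 Reinforcement (Un)Learning

We now specify `UPDATE`. Put $\lambda=10^{-6}$ and $\eta=\min\{\lambda,L\sqrt{D/T}\}$. Constants are not optimized.

**Summarizing a Stage.** Suppose $b=(x,j)$, with $x=(h,s,a)$, closes in episode $t_b$, and write $m=m_j$. Let $\hat{\mathbb E}$ and $\widehat{\mathrm{Var}}$ be the mean and variance under the uniform law on its $m$ records $(r,s',d)$. Inside these operators, functions of the state are evaluated at $s'$.

Put $u=d-r$. Let $\tau_b$ be the smallest minimizer of $\widehat{\mathrm{Var}}(u-V_{h+1}^\tau)$ over $1\le\tau\le t_b$, and set $U_b=V_{h+1}^{\tau_b}$. Define
$$\gamma_b=10\lambda\big[\widehat{\mathrm{Var}}(u-U_b)+(\hat{\mathbb E}d)^2\big]+4\eta\,\hat{\mathbb E}d^2+\frac Lm\Big(\frac3\lambda+\frac p\eta\Big).$$
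Let $\beta_b$ be $pY_b/m-\hat{\mathbb E}u+\gamma_b$, rounded up to a multiple of $1/T$. The stage defines the backup
$$F_b(V)=\hat{\mathbb E}V+10\lambda\,\widehat{\mathrm{Var}}(V-U_b)+\beta_b. \tag{2}$$
Apart from bonuses, this is the subsample estimate $\hat{\mathbb E}[r+V]$ corrected by the control variate $pY_b/m-\hat{\mathbb E}d$.

> **Algorithm 3: `UPDATE`**
>
> For $h=H,\dots,1$ and each $x=(h,s,a)$:
>
> - If no stage of $x$ has closed, set $Q^t(x)=B_h$.
> - Otherwise let $b$ be its last closed stage, and let $Q^t(x)$ be the projection of $F_b(V_{h+1}^t)$ onto $[0,B_h]$.

**Theorem 4.1.** There is an absolute constant $C$ such that, for all $S,A,H,T\ge1$, $\rho\in(0,1]$ and $\delta\in(0,1)$, Algorithm 1 with Algorithm 3 has the three properties of Theorem 3.1 and, with probability at least $1-\delta$,
$$R(T)\le C\Big(L\sqrt{H^3SAT}+L^2\,\frac{H^2SA}{\rho}\Big).$$

The proof is in Appendix C. Taking $\delta=1/(2T)$ gives the same bound in expectation.

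**Remark 4.2 (Time).** The records matter only through $O(S)$ numbers per stage: the count and the sum of $u$ for each next state, and the sums of $u^2$, $d$ and $d^2$. The iterate changes at most $DJ$ times. Training thus takes $O(TH+SD^2J^2)$ arithmetic operations. A deletion that does not retrain takes $O(H+L)$, since $g$ has at most $2H$ nonzero entries.

**Remark 4.3 (Space).** The distinct iterates, the stage data and the indices of marked users occupy $O(D^2J+\rho T)$ numbers in expectation. At $\rho=\sqrt{D/T}$ this is sublinear in $T$, whereas the tree of NA26 is linear. Neither count includes the users behind the oracle.

### 4.1 Minimax Lower Bounds

**Theorem 4.4.** There is an absolute constant $c>0$ such that the following holds for $S\ge4$, $A\ge2$, $H\ge3$, $T\ge1$ and $\rho\in(0,1]$.

1. Every $\rho$-TV-stable learner has, on some MDP,
$$\mathbb E R(T)\ge cH\min\Big\{T,\ \sqrt{DT}+\frac{SH}\rho+\min\big\{(DT^2)^{1/3},(D^2T/\rho)^{1/3}\big\}\Big\}.$$
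2. Every conditionally $\rho$-TV-stable learner has, on some MDP,
$$\mathbb E R(T)\ge c\min\big\{HT,\ \sqrt{H^3SAT}+H^2SA/\rho\big\}.$$

The proof is in Appendix D. The term $\sqrt{H^3SAT}$ is the known unconstrained bound (Domingues et al., 2021).

**Corollary 4.5.** In the same range of parameters:

1. The minimax regret of conditionally $\rho$-TV-stable learners is $\tilde\Theta(\min\{HT,\sqrt{H^3SAT}+H^2SA/\rho\})$. For bounded $A$, the same holds for $\rho$-TV-stable learners.
2. Let $K\ge1$ and $T\ge C'K^6D$, with $C'$ a large absolute constant. A $\rho$-TV-stable learner with worst-case expected regret at most $K\sqrt{H^3SAT}$ must have $\rho=\Omega(K^{-3}\sqrt{SAH/T})$.
3. For such $T$, if $\rho$-TV-stable learners attain $K(\sqrt{H^3SAT}+\Gamma/\rho)$ for every $\rho\in(0,1]$, with $\Gamma>0$, then $\Gamma=\Omega(K^{-3}H^2SA)$.

*Proof.* Part 1 combines Theorems 4.1 and 4.4 with $R(T)\le HT$.

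In part 2, both $T$ and $(DT^2)^{1/3}$ exceed $(2K/c)\sqrt{DT}$. Theorem 4.4 then forces $(D^2T/\rho)^{1/3}\le(K/c)\sqrt{DT}$.

Part 3 is immediate if $\Gamma\ge H\sqrt{DT}$. Otherwise take $\rho=\Gamma/(H\sqrt{DT})$ and repeat the argument of part 2 with $2K$ in place of $K$. ∎

**Remark 4.6 (Why two notions of stability appear).** Under unconditional stability, a bound $\Omega(\min\{HT,HSA/\rho\})$ cannot hold uniformly over all parameters. The argument of NA26 takes $T$ sufficiently large, and we do not use it. The following example adapts Lemma 5 of Luu (2026).

Let $S=H=1$ and $T=A^2$. Play uniformly random arms for $\lceil A^{5/3}\rceil$ rounds. Then commit to an arm drawn with probability proportional to the exponential of its total reward. By Bernstein's inequality, the regret is $\tilde O(A^{5/3})$.

Let $q$ be the selection law computed without user $t$. If she receives arm $a$, the law becomes a mixture of $q$ and the point mass at $a$, with weight at most $2q(a)$ on the latter. Her arm is uniform and independent of $q$, so the learner is $\rho$-TV-stable with $\rho=2/A$. Yet $\min\{T,A/\rho\}=A^2/2$.

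## 5 Conclusion and Discussion

Exact unlearning with retraining probability $\rho$ costs an additive $\tilde O(H^2SA/\rho)$ in regret, with no burn-in, and this coefficient is optimal.

Three limitations remain. First, under unconditional stability with large $A$ and $\rho\ll\sqrt{SAH/T}$, our bounds can differ by a factor of at most $A$, up to logarithms. Remark 4.6 suggests that the true rate there is not additive. Second, marked users enter without noise, so we make no claim of differential privacy with a negligible failure probability. Third, as in NA26, retraining requires calling the oracle on past users.

## Appendix A: Technical Lemmas

Both lemmas are standard.

**Lemma A.1.** Let $(y_k)$ be a finite adapted sequence with conditional means $\mu_k$. Let $\theta>0$ be a constant with $|\theta y_k|\le1/2$. With probability at least $1-2\exp(-L)$,
$$\Big|\sum(y_k-\mu_k)\Big|\le\theta\sum y_k^2+L/\theta .$$
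If $y_k\in[0,c]$, the choice $\theta=1/(2c)$ gives
$$\sum y_k\le2\sum\mu_k+4cL\qquad\text{and}\qquad\sum\mu_k\le\tfrac32\sum y_k+2cL.$$

*Proof.* For $|z|\le1/2$ we have $\exp(z-z^2)\le1+z$. The conditional mean of $\exp(\theta(y_k-\mu_k)-\theta^2y_k^2)$ is therefore at most $\exp(-\theta\mu_k)(1+\theta\mu_k)\le1$. Apply Markov's inequality to the product, and repeat with $-y_k$. ∎

**Lemma A.2 (Reflection coupling; cf. Ullah et al., 2021).** Let $\xi$ have density $\varphi$ and fix $g$. Set $\xi'=\xi+g$ with probability $\min\{1,\varphi(\xi+g)/\varphi(\xi)\}$, and $\xi'=-\xi$ otherwise. Then $\xi'$ has density $\varphi$, and the second case has probability at most $\|g\|_2/(\sigma\sqrt{2\pi})$.

*Proof.* Since $\varphi$ is even, the density of $\xi'$ at $y$ is
$$\min\{\varphi(y-g),\varphi(y)\}+(\varphi(y)-\varphi(y-g))_+=\varphi(y).$$
The second summand integrates to $\Pr(|\mathcal N(0,1)|\le\|g\|_2/(2\sigma))$, which is at most the stated bound. ∎

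## Appendix B: Unlearning Guarantees

*Proof of Theorem 3.1.* Fix $Z$, $t$ and $z'$. The learner's state is a deterministic function of the users and the *seed* $(\chi,\xi)$.

Let $\mathcal H$ consist of the marks before episode $t$ and the noises of the stages closed before episode $t$. A noise affects no decision until its stage closes, so it may be revealed at that moment. Hence $\mathcal H$ determines $\pi^{1:t}$, $Q^t$, the set of open stages and $g$. Given $\mathcal H$, the remaining marks and noises are independent with their original laws.

**Part 1.** Algorithm 2 changes no part of the seed except $\xi_O$. By Lemma A.2, it preserves the law of $\xi_O$ given $\mathcal H$ and the rest of the seed. The new seed therefore has the original law.

It remains to check that the returned state is that of Algorithm 1 run on $Z'$ with the new seed. In steps 1 and 4 this holds by construction. In step 3, the two runs make the same decisions through the choice of $\pi^t$, and user $t$ creates no record. Moreover,
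$$(\xi_O+g)+g_t(z')=\xi_O+g_t(z_t).$$
So after episode $t$ the runs have the same accumulators and records. From then on they coincide, apart from the stored $\xi_O$.

**Part 3.** By (1), $\|g\|_2\le2\sqrt{8L}$. Given $\mathcal H$, the probability of retraining is at most
$$p+\frac{2\sqrt{8L}}{\sigma\sqrt{2\pi}}\le2p=\rho .$$

**Part 2.** Given $\mathcal H$, we have coupled the runs on $Z$ and $Z'$ so that everything except the stored noise agrees with probability at least $1-\rho$. Average over $\mathcal H$ given $\pi^{1:t}$. ∎

## Appendix C: Regret Bounds

**Notation.** Let $W_h^t=V_h^t-V_h^*$, and for $x=(h,s,a)$ let $v^t(x)=\mathrm{Var}_{P_x}(W_{h+1}^t)$. At a step of episode $t$ with triple $x$ and outcome $(r,s')$, define
$$\zeta=r+V_{h+1}^*(s')-Q^*(x),\qquad w=Q^t(x)-Q^*(x),$$
$$e=d-\zeta=W_{h+1}^t(s')-w,\qquad \varepsilon=Q^t(x)-\bar r(x)-P_xV_{h+1}^t .$$
We have $|\zeta|,|w|,|\varepsilon|\le1$ and $|e|\le2$. Given the past, $\zeta$ has mean zero, while $d$ and $e$ have mean $-\varepsilon$. The conditional variance of $e$ is $v^t(x)$.

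With sums over all active steps, put
$$\mathcal E=\sum|\varepsilon|,\qquad \mathcal Q=\sum e^2,\qquad \mathcal V=\sum v^t(x).$$
Let $N$ be the number of cut episodes. For a stage $b$, let $n_b$ be its number of visits, marked or not, and let $\mathsf S_b[y]$ be the sum of $y$ over them. We drop the subscript $h+1$ when a stage is fixed. Note that $J\le\min\{T,2L\}$.

### C.1 Basic Lemmas

**Lemma C.1 (Total variance).** With probability at least $1-(2T+1)\exp(-L)$, every episode has $\sum_h\zeta_h^2\le3L$, and $\sum_{t,h}\zeta^2\le3(T+L)$.

*Proof.* Let $\phi(y)=y(2-y)$. This function increases on $[0,1]$, and $\mathrm{Var}(y)=\phi(\mathbb Ey)-\mathbb E\phi(y)$. Take $y=r_h+V_{h+1}^*(s_{h+1})$, and write $\mathbb E_h$ for expectation given the history before the outcome of step $h$. Since $Q^*(x_h)\le V_h^*(s_h)$ and $r_h\ge0$,
$$\mathbb E_h\zeta_h^2\le\phi(V_h^*(s_h))-\mathbb E_h\phi(V_{h+1}^*(s_{h+1})).$$
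Telescoping gives $\mathbb E_h\sum_{k\ge h}\zeta_k^2\le1$.

Let $\Pi_h=\prod_{k\ge h}(1+\zeta_k^2/2)$, so that $\Pi_h=1+\frac12\sum_{k\ge h}\zeta_k^2\Pi_{k+1}$. Backward induction gives $\mathbb E_h\Pi_h\le2$. As $\exp(y/3)\le1+y/2$ on $[0,1]$, we obtain $\mathbb E_1\exp(\frac13\sum_h\zeta_h^2)\le2$. Apply Markov's inequality to each episode and to the product over episodes. ∎

For each stage $b=(x,j)$, draw in advance an independent *table* of $m_j$ independent outcomes from $x$. Let the marked visits of $b$ read its entries in order, and draw all other outcomes afresh. This does not change the law of the process, because marking and activity can be decided before the outcome.

**Lemma C.2 (Profiles).** With probability at least $1-\exp(-L)$, there are numbers $\kappa_b\ge0$ with $\sum_b\kappa_b\le9DL^2$ such that, for every stage $b=(x,j)$ that closes and every $t\le T$,
$$|\hat{\mathbb E}W^t-P_xW^t|\le\lambda v^t(x)+\frac{\kappa_b}{\lambda m},\qquad \widehat{\mathrm{Var}}(W^t)\le2v^t(x)+\frac{4\kappa_b}m .$$

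*Proof.* A *profile* $\omega$ assigns to each of the $DJ$ stages either the label "never closes" or a triple $(t_b,\tau_b,\beta_b)$. Here $1\le\tau_b\le t_b\le T$ and $\beta_b\in[-2,1]\cap T^{-1}\mathbb Z$. There are at most $(5T^3)^{DJ}$ profiles.

Given $\omega$ and the tables, define $V_h^{t,\omega}$ for all $t$ by Algorithm 3, backward in $h$. For each $x$, use the stage of largest index with $t_b<t$, if there is one. In (2), use the next states in its table, the reference $V_{h+1}^{\tau_b,\omega}$ and the offset $\beta_b$. For fixed $\omega$, the function $V_h^{t,\omega}$ depends only on the tables at steps $h,\dots,H$.

The first two terms of (2) sum to a number in $[0,2]$. Projecting the actual offsets onto $[-2,1]$ therefore changes no iterate. So the actual iterates are those of some random profile.

Fix $\omega$ and a stage $b$ at step $h$. Let $f_t$ be $V_{h+1}^{t,\omega}-V_{h+1}^*$ minus its $P_x$-mean, and let $v_t=P_xf_t^2$. Then $|f_t|\le2$. Let $\kappa_b^\omega$ be the maximum of $0$ and the $3T$ quantities
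$$\pm\lambda\sum_{i=1}^m f_t(s_i')-\lambda^2mv_t,\qquad \frac14\Big(\sum_{i=1}^mf_t(s_i')^2-2mv_t\Big),\qquad t\le T,$$
where the $s_i'$ come from the table of $b$.

Condition on the tables at steps after $h$. The exponential of each quantity has mean at most one, because $\exp(y)\le1+y+y^2$ on $[-1,1]$ and $\exp(y)\le1+2y$ on $[0,1]$. So $\exp(\kappa_b^\omega)$ has conditional mean at most $4T$. The variables $\kappa_b^\omega$ at step $h$ are conditionally independent.

Integrating out steps $1,2,\dots,H$ in turn gives $\mathbb E\exp(\sum_b\kappa_b^\omega)\le(4T)^{DJ}$. By Markov's inequality and a union bound, with the stated probability all profiles satisfy
$$\sum_b\kappa_b^\omega\le DJ\ln(20T^4)+L\le9DL^2 .$$
Apply this to the actual profile. ∎

Let $G_t$ be the sum of $|\varepsilon|$ over the active steps of episode $t$, plus $1$ if the episode is cut. Let $\bar G_t$ be its conditional mean given the noises, the earlier episodes with their marks, and $s_1^t$.

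**Lemma C.3 (Good event).** With probability at least $1-\delta$, the conclusions of Lemmas C.1 and C.2 hold together with the following, for all stages $b$.

- **(a)** $|\mathsf S_b[(\chi-p)e]|\le\lambda\,\mathsf S_b[\chi e^2]+L/\lambda$.
- **(b)** $|\mathsf S_b[\zeta]|\le\eta\,\mathsf S_b[\zeta^2]+L/\eta$.
- **(c)** For $y\in\{1,\zeta^2,e^2/4\}$, both $\mathsf S_b[\chi y]\le2p\,\mathsf S_b[y]+4L$ and $p\,\mathsf S_b[y]\le\frac32\mathsf S_b[\chi y]+2L$.
- **(d)** $p|\xi_b|\le5L$, and $(\hat{\mathbb E}\zeta)^2\le L/(2m)$ if $b$ closes.
- **(e)** $-\sum_{\text{active}}we\le\mathcal E+\mathcal Q/4+4L$, and $\mathcal V\le\frac32\mathcal Q+8L$.
- **(f)** $\sum_t\bar G_t\le\frac32(\mathcal E+N)+2(H+1)L$.

*Proof.* Reveal the noises first. Then reveal each episode step by step, followed by its mark. Whether a step is a visit of $b$ is known before its outcome, and each mark is independent of everything revealed before it.

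Lemma A.1 applied to the marks gives (a) and (c). Applied to the outcomes, it gives (b) and (e). For (e), take $y=we$ with $\theta=1/4$, and then $y=e^2$ with $c=4$. Applied to $G_t\in[0,H+1]$, it gives (f).

Item (d) follows from the Gaussian tail bound $|\xi_b|\le\sigma\sqrt{2L}$ and from Hoeffding's inequality for the table of $b$, in which $\zeta$ ranges over an interval of length one.

The total failure probability is at most $(14DJ+2T+8)\exp(-L)\le\delta$. ∎

We work on this event from now on. Since $m_j\ge8L$, item (c) with $y=1$ gives, for $b=(x,j)$,
$$p\,n_b\le2m_j,\qquad\text{and}\qquad m_j\le4p\,n_b\ \text{ if $b$ closes.} \tag{3}$$

### C.2 Proof of the Regret Bound

For a closed stage put $M_b=pY_b/m-\hat{\mathbb E}e$. Each record satisfies $e=u-V^*(s')+Q^*(x)$. Hence, for a rounding error $\iota_b\in[0,1/T]$,
$$F_b(V)=Q^*(x)+M_b+\hat{\mathbb E}(V-V^*)+10\lambda\,\widehat{\mathrm{Var}}(V-U_b)+\gamma_b+\iota_b. \tag{4}$$
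Also $mM_b=p\xi_b+p\,\mathsf S_b[\zeta]+\mathsf S_b[(p-\chi)e]$. Items (a)–(d) give
$$|M_b|\le\lambda\,\hat{\mathbb E}e^2+2\eta\,\hat{\mathbb E}\zeta^2+\frac Lm\Big(\frac2\lambda+\frac p\eta\Big). \tag{5}$$

**Lemma C.4 (Optimism).** $Q^t\ge Q^*$ for all $t$.

*Proof.* For a closed stage, item (d) gives
$$\hat{\mathbb E}e^2=\widehat{\mathrm{Var}}(u-V^*)+(\hat{\mathbb E}d-\hat{\mathbb E}\zeta)^2\le2\widehat{\mathrm{Var}}(u-U_b)+2\widehat{\mathrm{Var}}(V^*-U_b)+2(\hat{\mathbb E}d)^2+\frac Lm .$$
Since $\zeta^2\le2d^2+2e^2$ and $\eta\le\lambda$, the first two terms of (5) are at most $5\lambda\hat{\mathbb E}e^2+4\eta\hat{\mathbb E}d^2$. Thus
$$|M_b|\le10\lambda\,\widehat{\mathrm{Var}}(V^*-U_b)+\gamma_b,$$
and (4) yields $F_b(V^*)\ge Q^*(x)$.

On $[0,1]^S$, the derivative of $F_b$ in $V(s)$ is at least $(1-40\lambda)$ times the empirical frequency of $s$. So $F_b$ is monotone. The lemma follows by backward induction on $h$, using $Q^*(x)\in[0,B_h]$. ∎

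**Lemma C.5 (Bellman error).** If $b$ is the last closed stage of $x$ at the start of episode $t$, then $|\varepsilon|\le61\lambda v^t(x)+\Lambda_b$, where
$$\Lambda_b=469\lambda(\hat{\mathbb E}e^2+\underline v_b)+10\eta\,\hat{\mathbb E}\zeta^2+\frac1m\Big(\frac{2\kappa_b+6L}\lambda+\frac{2pL}\eta\Big).$$
Here $\underline v_b$ is the minimum of $v^{t'}(x)$ over the episodes $t'$ that contain a visit of $b$.

*Proof.* Put $a_b=\hat{\mathbb E}e^2+\underline v_b+\kappa_b/m$, and let $t'\le t_b$ attain $\underline v_b$. By the choice of $\tau_b$ and Lemma C.2,
$$\widehat{\mathrm{Var}}(u-U_b)\le\widehat{\mathrm{Var}}(u-V^{t'})=\widehat{\mathrm{Var}}(e-W^{t'})\le2\hat{\mathbb E}e^2+4\underline v_b+8\kappa_b/m\le8a_b .$$
On the records, $V^t-U_b=W^t-e+(u-U_b)+Q^*(x)$. Therefore
$$\widehat{\mathrm{Var}}(V^t-U_b)\le3\big(2v^t(x)+4\kappa_b/m+\hat{\mathbb E}e^2+8a_b\big)\le6v^t(x)+36a_b .$$
Next, $(\hat{\mathbb E}d)^2\le2a_b+L/m$ and $\hat{\mathbb E}d^2\le2a_b+2\hat{\mathbb E}\zeta^2$. So
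$$\gamma_b\le108\lambda a_b+8\eta\,\hat{\mathbb E}\zeta^2+\frac Lm\Big(10\lambda+\frac3\lambda+\frac p\eta\Big).$$
The number $\bar r(x)+P_xV^t=Q^*(x)+P_xW^t$ lies in $[0,B_h]$, so projection does not increase the distance to it. By (4),
$$|\varepsilon|\le|M_b|+|\hat{\mathbb E}W^t-P_xW^t|+10\lambda\,\widehat{\mathrm{Var}}(V^t-U_b)+\gamma_b+1/T .$$
Insert (5), Lemma C.2 and the bounds above. The coefficient of $\lambda v^t(x)$ is $1+60$, and that of $\lambda a_b$ is $1+360+108$. Finally, use $m\le T$ and $469\lambda\le1/\lambda$. ∎

**Lemma C.6 (Variances and cut episodes).** We have $N\le2\mathcal E+8L$ and $\mathcal Q+\mathcal V\le20\mathcal E+88L$.

*Proof.* Over the active steps of a cut episode, Lemma C.1 gives
$$7L\le\sum d^2\le2\sum\zeta^2+2\sum e^2\le6L+2\sum e^2 .$$
So such an episode contributes at least $L/2\ge4$ to $\mathcal Q$, and $N\le\mathcal Q/4$.

Optimism and the greedy choice of action give $0\le W_h^t(s_h)\le w$. Since $W_{h+1}^t(s_{h+1})=w+e$,
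$$e^2\le W_{h+1}^t(s_{h+1})^2-W_h^t(s_h)^2-2we .$$
Over the active steps of an episode, the squares telescope to at most $1$ if the episode is cut, and to at most $0$ otherwise. By (e),
$$\mathcal Q\le N+2\mathcal E+\mathcal Q/2+8L .$$
With $N\le\mathcal Q/4$, this gives $\mathcal Q\le8\mathcal E+32L$. Both claims follow, the second by using (e) again. ∎

*Proof of Theorem 4.1.* By (3), the stages with $j=0$ contain at most $16DL/p$ visits in total, each with $|\varepsilon|\le1$. The successor of a closed stage with $m$ records has at most $4m/p$ visits. Lemma C.5 therefore gives
$$\mathcal E\le\frac{16DL}p+61\lambda\mathcal V+\frac4p\sum_{b=(x,j)\text{ closed}}m_j\Lambda_b .$$
By (c) and (3), each closed stage satisfies
$$m\,\hat{\mathbb E}e^2\le2p\,\mathsf S_b[e^2]+16L,\qquad m\,\hat{\mathbb E}\zeta^2\le2p\,\mathsf S_b[\zeta^2]+4L,\qquad m\,\underline v_b\le4p\,\mathsf S_b[v^t(x)].$$
The factors $p$ here cancel the factor $1/p$ above, which is why subsampling does not affect the leading term.

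There are at most $2DL$ stages, and $\sum_b\kappa_b\le9DL^2$. Together with Lemma C.1, this yields an absolute constant $C_1$ with
$$\mathcal E\le8000\lambda(\mathcal Q+\mathcal V)+240\eta(T+L)+C_1DL^2\Big(\frac1p+\frac1\eta\Big).$$
By Lemma C.6, the first term is at most $0.16\,\mathcal E+L$. Also $\eta T\le L\sqrt{DT}$ and $DL^2/\eta\le L\sqrt{DT}+DL^2/\lambda$. Hence
$$\mathcal E+N=O\big(L\sqrt{DT}+DL^2/\rho\big). \tag{6}$$

Finally, let $k$ be the last active step of episode $t$. Since $Q^t(x_h^t)=V_h^t(s_h^t)$,
$$V_1^t(s_1^t)-\sum_{h=1}^Hr_h^t=-\sum_{h\le k}d_h^t+V_{k+1}^t(s_{k+1}^t)-\sum_{h>k}r_h^t\le-\sum_{h\le k}d_h^t+\mathbf 1\{k<H\}.$$
Activity is decided before each outcome, so taking conditional expectations gives $V_1^t(s_1^t)-V_1^{\pi^t}(s_1^t)\le\bar G_t$. By optimism, the scaled regret is at most $\sum_t\bar G_t$. Apply (f) and (6), and multiply by $H$. ∎

## Appendix D: Lower Bounds

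**Hard MDPs.** Let $k=\lfloor H/3\rfloor$. There is a waiting state, $S-3$ decision states, and two absorbing states $+$ and $-$. Each episode starts in the waiting state. From it, at step $h\le k$ and regardless of the action, the process moves to a uniformly random decision state with probability $1/(k-h+1)$.

The step and state of arrival form a *context* $c$, which is uniform over $X=k(S-3)\ge SH/20$ values. Action $a$ in context $c$ leads to $+$ with probability $\mu_{c,a}$, and to $-$ otherwise. The reward is $1$ in state $+$ during the last $k$ steps, and $0$ elsewhere.

A user is thus a context together with a vector of $A$ independent Bernoulli outcomes. Let $N_{c,a}$ be the number of episodes with $\pi^t(c)=a$, which is a function of the policies alone. Then
$$\mathbb ER(T)=\frac kX\sum_{c,a}\big(\max_{a'}\mu_{c,a'}-\mu_{c,a}\big)\,\mathbb EN_{c,a}.$$
Let $\mathcal R=\sup_\mu\mathbb ER(T)/k$. We use the bound $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\alpha))\le4\alpha^2$ for $0\le\alpha\le1/4$.

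**Lemma D.1.**

1. Every learner has $\mathcal R=\Omega(\min\{T,\sqrt{XAT}\})$.
2. Every $\rho$-TV-stable learner has $\mathcal R=\Omega(\min\{T,X/\rho\})$.
3. Every conditionally $\rho$-TV-stable learner has $\mathcal R=\Omega(\min\{T,XA/\rho\})$.

*Proof.* For $\theta\in\{0,\dots,A\}^X$, let $\mu_{c,a}=\mu_0+\alpha\mathbf 1\{a=\theta_c\}$. Consider only the first $T_0\le T$ episodes. Fix $c$ and the other coordinates of $\theta$, and let $\mathbb P_a$ be the law of $\pi^{1:T_0}$ when $\theta_c=a$. Suppose that, for all such choices,
$$\frac1A\sum_{a=1}^A\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\frac14. \tag{7}$$
Then $\frac1A\sum_a\mathbb E_aN_{c,a}\le T_0/A+T_0/4\le3T_0/4$. Averaging over uniform $\theta\in[A]^X$ gives $\mathcal R\ge\alpha T_0/4$. It remains to verify (7) in each case.

*Part 1.* Take $\mu_0=1/2$, $T_0=T$ and $\alpha=\min\{1/4,\sqrt{XA/(32T)}\}$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\alpha^2\mathbb E_0N_{c,a}/X$. By the inequalities of Pinsker and Jensen, the left side of (7) is at most $\alpha\sqrt{2T/(XA)}\le1/4$.

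*Part 2.* Take $\mu_0=0$, $\alpha=1$ and $T_0=\min\{T,\lceil X/(4\rho)\rceil\}$. Give the users the same contexts under both instances. Only the first $T_0-1$ users matter, and only those with context $c$ differ. By the triangle inequality, $\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\rho(T_0-1)/X\le1/4$.

*Part 3.* Take $\mu_0=0$, $\alpha=1$ and $T_0=\min\{T,\lceil XA/(4\rho)\rceil\}$. Fix the contexts $c_1,c_2,\dots$. Let $Z^{(t)}$ follow $\theta_c=0$ up to user $t$ and $\theta_c=a$ afterwards.

The sequences $Z^{(t-1)}$ and $Z^{(t)}$ differ at most in user $t$. Under both, $\pi^{1:t}$ has the law it has when $\theta_c=0$. Given $\pi^{1:t}$, the two runs have the same law unless $c_t=c$ and $\pi^t(c)=a$. In that case the conditional laws of the policies are within $\rho$. Summing over $t$ and averaging over the contexts,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\frac\rho X\sum_{t<T_0}\mathbb P_0(\pi^t(c)=a).$$
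The average over $a$ is at most $\rho(T_0-1)/(XA)\le1/4$. ∎

**Lemma D.2.** Consider a $\rho$-TV-stable learner. For each pair $i=(c,a)$, let $E_i$ be an event determined by $\pi^{1:T}$, and let $f_i(\mu)=\Pr_\mu(E_i)$. For every $\mu$ and all weights $w_i\in[0,1]$,
$$\sum_iw_i\,\frac{\partial f_i}{\partial\mu_i}(\mu)\le\rho T .$$

*Proof.* For $y\in\{0,1\}$, let $\mathbb P^{t,c,y}$ be the law of the run when user $t$ has context $c$ and all her outcomes equal $y$, while the other users are drawn from $\mu$.

Give each user a separate copy of the parameter $\mu_i$. Then $f_i$ is affine in each copy. The copy for user $t$ matters only if her context is $c$ and $\pi^t(c)=a$, and then her other outcomes are not seen. Hence
$$\frac{\partial f_i}{\partial\mu_i}=\frac1X\sum_t\big(\mathbb P^{t,c,1}-\mathbb P^{t,c,0}\big)\big(E_i\cap\{\pi^t(c)=a\}\big).$$
For fixed $t$ and $c$, the statistic $\sum_aw_{c,a}\mathbf 1_{E_{c,a}}\mathbf 1\{\pi^t(c)=a\}$ is a function of the policies with values in $[0,1]$. By stability, its means under the two laws differ by at most $\rho$. Sum over $t$ and $c$. ∎

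**Lemma D.3.** Let $D'=X(A-1)$ and $\Delta=\min\{1/4,D'/(8\rho T)\}$. Every $\rho$-TV-stable learner has $\mathcal R=\Omega(\min\{T,(D'\Delta T^2)^{1/3}\})$.

*Proof.* If $\Delta<\sqrt{D'/T}$, part 1 of Lemma D.1 suffices. Otherwise put
$$\alpha=\tfrac14(D'\Delta/T)^{1/3},\qquad n=\lceil X/(32\alpha^2)\rceil .$$
Then $\frac14\sqrt{D'/T}\le\alpha\le\frac14$, and so $n-1\le T/2$.

Draw $\mu$ as follows, independently across contexts. Let $\theta_c=0$ with probability $1/2$, and otherwise let $\theta_c$ be uniform on $[A-1]$. Set $\mu_{c,A}=1/2$. For each of the $D'$ pairs $i=(c,a)$ with $a<A$, draw an independent $u_i$ uniform on $[0,1]$. Set $\mu_i=\frac12+\alpha$ if $\theta_c=a$, and $\mu_i=\frac12-\Delta u_i$ otherwise.

Take $E_i=\{N_i\ge n\}$, and define the polynomial
$$\psi(u)=\frac1{D'}\sum_{i=(c,a),\ a<A}\mathbb E\big[f_i(\mu)\mid\theta_c=0,\ u_i=u\big].$$

*Tied actions must be explored.* Compare $\theta_c=a$ with $(\theta_c=0,\ u_i=0)$, keeping all other means fixed. Stop the interaction as soon as the policy that makes $N_i=n$ is chosen. Before then, the outcome of $i$ is observed at most $(n-1)/X$ times in expectation. The stopped histories have relative entropy at most $4\alpha^2(n-1)/X\le1/8$. So the two probabilities of $E_i$ differ by at most $1/4$.

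If $\theta_c=a$ and $E_i$ fails, context $c$ contributes at least $\alpha T/(2X)$ to the scaled regret. Each event $\theta_c=a$ has probability $1/(2(A-1))$. Therefore
$$\mathcal R\ge\frac{\alpha T}4\Big(\frac34-\psi(0)\Big). \tag{8}$$

*Exploring worse actions is costly.* If $\theta_c=0$ and $E_i$ holds, the pair $i$ contributes at least $n\Delta u_i/X$. Since $D'\Delta=64\alpha^3T$,
$$\mathcal R\ge\frac{D'n\Delta}{2X}\int_0^1u\,\psi(u)\,du\ge\alpha T\int_0^1u\,\psi(u)\,du. \tag{9}$$

*A stable learner cannot separate the two.* Apply Lemma D.2 with $w_i=(1-u_i^2)\mathbf 1\{\theta_c=0\}$ for $a<A$, and with weight zero for $a=A$. Integration by parts gives
$$\psi(0)-2\int_0^1u\,\psi(u)\,du=-\int_0^1(1-u^2)\psi'(u)\,du=\frac{2\Delta}{D'}\,\mathbb E\sum_iw_i\frac{\partial f_i}{\partial\mu_i}\le\frac{2\Delta\rho T}{D'}\le\frac14. \tag{10}$$

Together, (8)–(10) give
$$\frac34-\frac{4\mathcal R}{\alpha T}\le\psi(0)\le\frac14+\frac{2\mathcal R}{\alpha T}.$$
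Hence $\mathcal R\ge\alpha T/12=(D'\Delta T^2)^{1/3}/48$. ∎

*Proof of Theorem 4.4.* We have $k\ge H/5$, $X\ge SH/20$ and $D'\ge D/40$. Part 1 follows from parts 1 and 2 of Lemma D.1 and from Lemma D.3, since the maximum of three bounds is at least their average. Part 2 follows in the same way from parts 1 and 3 of Lemma D.1. ∎
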